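\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Es}{\widehat{\mathbb{E}}}
\newcommand{\Vs}{\widehat{\mathbb{V}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\SR}{\mathrm{SR}}
\DeclareMathOperator{\tr}{tr}

\title{In-Sample and Out-of-Sample P\&L Moments\\ for Linear Predictive Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacquier, Muhle-Karbe and Mulligan~\cite{JMM25} compute the expected sample mean and variance of the P\&L of a strategy fitted by least squares, both in and out of sample. We give a short proof of their result in its general form. Given the signals, a single formula describes the covariance of any two P\&Ls in either period, and both variances are obtained by averaging it. The argument also yields the in-sample variance in closed form, with no remainder. It shows that the original statement needs two corrections: one to the remainder in the in-sample variance, and one to a matrix entry in the out-of-sample variance when the model has an intercept.
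\end{abstract}

\section{Introduction}

A backtest of a fitted trading strategy uses its data twice, once to choose the positions and once to evaluate them. The Sharpe ratio it reports therefore tends to be too high. What fraction of it should an investor expect to keep?

Kan, Wang and Zheng~\cite{KWZ24} answer this question for constant expected returns. Jacquier, Muhle-Karbe and Mulligan~\cite{JMM25} let expected returns depend linearly on Gaussian trading signals. Their main result (Proposition~3.1, with general version Proposition~B.1) gives the expected sample mean and variance of the P\&L in the training and testing periods. Their proof, the only one we know of, splits the in-sample P\&L into four pieces and evaluates the ten resulting variances and covariances with matrix-normal identities. Three of these leave remainders, which are assessed by simulation. A second expansion then treats the testing period.

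In the present paper we replace both expansions by one calculation. Given all the signals, the forecast errors and the residuals are jointly Gaussian, and each of their covariance matrices is a \emph{scalar} multiple of the residual covariance. Isserlis' formula then gives the covariance of any two P\&Ls in a few lines (Lemma~\ref{lem:cond}), and the two periods differ only through a constant equal to one or zero. What is left to average over the signals is a leverage, which is an affine function of a beta variable, and an inverse Gram matrix (Lemma~\ref{lem:lev}). The only outside inputs are three textbook facts about Gaussian variables.

We keep the generality of~\cite{JMM25}: any numbers of assets and signals, arbitrary covariances, any symmetric weight matrix, and an optional intercept. We recover both means exactly as stated there, and also the out-of-sample variance without an intercept. The remaining assertions are not exact as printed, as the counterexamples in Section~\ref{sec:acc} show, so we prove them in corrected form. The in-sample variance formula holds with a different remainder, which we compute explicitly. With an intercept, the out-of-sample formula holds after one matrix entry is changed.

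Section~\ref{sec:model} introduces the model. Section~\ref{sec:main} states the result for the Markowitz portfolio and discusses the corrections, Section~\ref{sec:lit} relates the argument to earlier work, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:gauss} lists the Gaussian facts, Appendix~\ref{app:general} states the general result, and Appendix~\ref{app:proof} proves it. Appendix~\ref{app:match} translates our formulas into the form used in~\cite{JMM25}.

\section{Model Setup}\label{sec:model}

We work in the model of~\cite{JMM25}. The returns of $m$ assets depend on $p$ signals through
\[
r_{t+1}=\beta s_t+\epsilon_{t+1},\qquad s_t\sim\No(\mu_s,\Sigma_s),\qquad \epsilon_{t+1}\sim\No(0,\Sigma_\epsilon),
\]
where $\beta\in\R^{m\times p}$ and all the vectors $s_t$ and $\epsilon_{t+1}$ are independent. Set $\iota=1$ if the first signal is an intercept, identically equal to one, and $\iota=0$ otherwise. The other $q:=p-\iota$ signals are centred and have an invertible covariance matrix. Thus $\mu_s=(\iota,0,\dots,0)^\top$.

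\subsection{The True Sharpe Ratio}

Fix a symmetric weight matrix $Z\in\R^{m\times m}$; the Markowitz portfolio corresponds to $Z=\Sigma_\epsilon^{-1}$. All our formulas are expressed through the matrices
\[
M:=\Sigma_s+\mu_s\mu_s^\top,\qquad G:=\beta^\top Z\beta,\qquad F:=\beta^\top Z\Sigma_\epsilon Z\beta
\]
and the scalars
\begin{gather*}
a:=\tr(Z\Sigma_\epsilon),\qquad b:=\tr\big((Z\Sigma_\epsilon)^2\big),\qquad g:=\tr(GM),\qquad f:=\tr(FM),\\
v:=2\tr\big((G\Sigma_s)^2\big)+4\mu_s^\top G\Sigma_sG\mu_s .
\end{gather*}
An investor who knows $\beta$ holds $Z\beta s_t$ and attains the Sharpe ratio (see Appendix~\ref{app:gauss})
\begin{equation}\label{eq:true}
\SR=\frac{g}{\sqrt{v+f}} .
\end{equation}

\subsection{The In-Sample and Out-of-Sample Sharpe Ratios}

The training period is $\Tc_1=\{0,\dots,T_1-1\}$, and the testing period $\Tc_2$ consists of $T_2\ge2$ later dates. We abbreviate $T:=T_1$ and assume $T>p+1$, as the formulas of~\cite{JMM25} require. The least-squares estimator is
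\[
\widehat\beta=\sum_{j\in\Tc_1}r_{j+1}s_j^\top W^{-1},\qquad W:=\sum_{j\in\Tc_1}s_js_j^\top ,
\]
and the fitted strategy earns $P_t:=(Z\widehat\beta s_t)^\top r_{t+1}$. For $i=1,2$, its sample mean and variance are
\[
\Es_i:=\frac1{T_i}\sum_{t\in\Tc_i}P_t,\qquad \Vs_i:=\frac1{T_i-1}\sum_{t\in\Tc_i}\big(P_t-\Es_i\big)^2 .
\]
The ratio $\Es_i/\Vs_i^{1/2}$ is the in-sample Sharpe ratio for $i=1$ and the out-of-sample one for $i=2$.

\section{Main Results}\label{sec:main}

We first state the result for the Markowitz portfolio with standardised signals. It is a special case of Proposition~\ref{prop:general}.

\begin{proposition}\label{prop:special}
Let $Z=\Sigma_\epsilon^{-1}$, $\mu_s=0$ and $\Sigma_s=I_p$, and put $\Gamma:=\beta^\top\Sigma_\epsilon^{-1}\beta$. Then
\begin{align*}
\E[\Es_1]&=\tr(\Gamma)+\frac{pm}{T},&\E[\Vs_1]&=2\tr(\Gamma^2)+d_1\tr(\Gamma)+d_2,\\
\E[\Es_2]&=\tr(\Gamma),&\E[\Vs_2]&=2\tr(\Gamma^2)+c_1\tr(\Gamma)+c_2,
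\end{align*}
where
\begin{align*}
c_1&=1+\frac{p+1}{T-p-1},& d_1&=1+\frac{3(p-1)}{T-1}+\frac{2(2m+3)(T-p)}{(T-1)(T+2)},\\
c_2&=\frac{mp}{T-p-1},& d_2&=\frac{mp}{T(T-1)}\left(T+p-2+\frac{2(m+1)(T-p)}{T+2}\right).
\end{align*}
\end{proposition}

The formulas for $\E[\Es_1]$, $\E[\Es_2]$ and $\E[\Vs_2]$ are those of \cite[Proposition~3.1]{JMM25}.

\begin{remark}[The Remainder]
In~\cite{JMM25} the in-sample variance is written as
\begin{equation}\label{eq:jmm}
\E[\Vs_1]=2\tr(\Gamma^2)+(c_1+\tilde c_1)\tr(\Gamma)+c_2+\tilde c_2+\varepsilon,
\end{equation}
with an unevaluated remainder $\varepsilon$ and constants satisfying
\[
c_1+\tilde c_1=1+\frac{(2m+3)(p+2)}{T-p-1}-\frac{2mp}{T},\qquad
c_2+\tilde c_2=\frac{mp(2m+p+T+4)}{T(T+2)}-\frac{2m^2p^2}{T^2(T+2)} .
\]
By Appendix~\ref{app:match}, identity~\eqref{eq:jmm} is exact with
\begin{equation}\label{eq:eps}
\varepsilon=-\frac{(2m+3)(p+2)(p+3)}{(T+2)(T-p-1)}\tr(\Gamma)-\frac1T\Big((4-d_1)\tr(\Gamma)+\frac{2mp}{T}-d_2\Big).
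\end{equation}
\end{remark}

\subsection{Accuracy of the Original Variance Formulas}\label{sec:acc}

The remainder defined in~\cite{JMM25} vanishes when $\beta=0$, whereas \eqref{eq:eps} need not. For $m=p=1$ and $\beta=0$, the printed formula exceeds the exact value $(T+6)/(T(T+2))$ by $(T-2)/(T^2(T+2))$. The reason is that \cite{JMM25} identifies $\E[\Vs_1]$ with $\Var[P_0]$, although the in-sample P\&Ls are correlated through $\widehat\beta$. Separately, the out-of-sample formula there uses $M^{-1}/(T-p-1)$ for $\E[W^{-1}]$, which is correct only without an intercept.

Both points can be checked without our proof. Take one asset, an intercept as the only signal, $\beta=0$ and $Z=\Sigma_\epsilon=1$. Then $P_t=\bar r\,r_{t+1}$, where $\bar r\sim\No(0,1/T)$ is the mean training return. In either period, $\Vs_i$ is $\bar r^2$ times the sample variance of the returns, which has mean one and is independent of $\bar r$. Hence
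\[
\E[\Vs_1]=\E[\Vs_2]=\frac1T,
\]
while \cite[Proposition~B.1]{JMM25} gives $1/T+1/T^2$ and $1/(T-2)$, respectively.

For a fixed model and a long backtest the corrections are small. Indeed, \eqref{eq:eps} equals $-3\tr(\Gamma)/T+O(T^{-2})$, and the change to $\E[W^{-1}]$ is $O(T^{-2})$.

\subsection{The Replication Ratio}

The replication ratio of~\cite{JMM25} is the quotient of the out-of-sample and in-sample values of $\E[\Es_i]/\E[\Vs_i]^{1/2}$. In the setting of Proposition~\ref{prop:special}, and with no term dropped, it equals
\[
\frac{\tr(\Gamma)}{\tr(\Gamma)+pm/T}\,
\sqrt{\frac{2\tr(\Gamma^2)+d_1\tr(\Gamma)+d_2}{2\tr(\Gamma^2)+c_1\tr(\Gamma)+c_2}} .
\]
As in~\cite{JMM25}, this compares ratios of expected moments, which serve as proxies for the expected Sharpe ratios.

\section{Comparison with the Literature}\label{sec:lit}

The model and the result reproved here are due to~\cite{JMM25}. Their proof also uses the projection property of the hat matrix, the mean of an inverse Wishart matrix and the beta law of a leverage, for which see \cite[Appendix~2A]{BKW80}. The rotation we use to handle the intercept is Helmert's classical one.

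Firoozye and Koshiyama~\cite{FK19} apply Isserlis' formula to the product of a Gaussian position and a Gaussian return, and obtain the one-period moments of a strategy. In our setting the position $Z\widehat\beta s_t$ is generally not Gaussian, but it becomes so once the signals are fixed. Conditioning on both training and test regressors is standard in the study of prediction error; see Rosset and Tibshirani~\cite{RT17} and the references there. The inflation $pm/T$ of the in-sample mean is the analogue of Mallows' penalty~\cite{Mal73}, and Paulsen and S\"ohl~\cite{PS16} derive a correction of this kind for the Sharpe ratio itself.

What we add is the covariance formula for \emph{pairs} of dates, valid in both periods, and the observation that its in-sample row sums collapse. Together with the covariance between a leverage and its own signal, this removes both the term-by-term expansion and the remainders.

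\section{Conclusion}\label{sec:concl}

The expected sample moments of a least-squares strategy follow from one conditional calculation and one lemma on the signals. The conditional calculation only needs the signals to be independent of the residuals and $W$ to be invertible. It can therefore also serve as a starting point for persistent or heavy-tailed exogenous signals, where only the averaging over the signals would change.

\appendix

\section{Gaussian Facts and Derivation of Equation~(\ref{eq:true})}\label{app:gauss}

\begin{itemize}
\item[(G1)] For centred jointly Gaussian variables, third moments vanish and~\cite{Iss18}
\[
\Cov[X_1X_2,X_3X_4]=\E[X_1X_3]\,\E[X_2X_4]+\E[X_1X_4]\,\E[X_2X_3].
\]
\item[(G2)] Let $V=\sum_{i=1}^k y_iy_i^\top$ with $y_i$ iid $\No(0,I_q)$ and $k\ge q$. For each fixed $z\neq0$, we have $|z|^2/(z^\top V^{-1}z)\sim\chi^2_{k-q+1}$ \cite[Theorem~3.2.12]{Mui82}. In particular, $\E[V^{-1}]=I_q/(k-q-1)$ if $k>q+1$.
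\item[(G3)] If $U\sim\chi^2_q$ and $Y\sim\chi^2_{n-q}$ are independent, then $U/(U+Y)$ is independent of $U+Y$. It has the $\mathrm{Beta}(\frac q2,\frac{n-q}2)$ law, with variance $2q(n-q)/(n^2(n+2))$.
\end{itemize}
Writing $s_t$ as $\mu_s$ plus a centred vector, (G1) gives, for symmetric $A$ and $C$,
\begin{equation}\label{eq:quad}
\begin{aligned}
\Cov[s_t^\top As_t,\,s_t^\top Cs_t]&=2\tr(A\Sigma_sC\Sigma_s)+4\mu_s^\top A\Sigma_sC\mu_s\\
&=2\tr(AMCM)-2(\mu_s^\top A\mu_s)(\mu_s^\top C\mu_s).
\end{aligned}
\end{equation}
Thus $s_t^\top Gs_t$ has mean $g$ and variance $v$. Given $s_t$, the true P\&L $(Z\beta s_t)^\top r_{t+1}$ has mean $s_t^\top Gs_t$ and variance $s_t^\top Fs_t$, and \eqref{eq:true} follows.

\section{General Case of Proposition~\ref{prop:special}}\label{app:general}

Put $n:=T-\iota$ and $K:=3F+2aG$, and define
\[
\nu:=\frac{2(T-p)}{T^2(n+2)},\qquad
J:=\nu\big(n\tr(K\Sigma_s)+q(a^2+b)\big),\qquad
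D:=\frac{M^{-1}-\frac2T\mu_s\mu_s^\top}{T-p-1}.
\]

\begin{proposition}\label{prop:general}
In the model of Section~\ref{sec:model}, $\E[\Es_1]=g+pa/T$ and $\E[\Es_2]=g$. Moreover,
\begin{align}
\E[\Vs_1]&=v+f+\frac1{T-1}\left(3(p-1)f+\frac{p(T+p-2)}{T}\,b+TJ\right),\label{eq:V1}\\
\E[\Vs_2]&=v+f+(f+b)\tr(DM)+\tr(DMFM)-2(\mu_s^\top D\mu_s)(\mu_s^\top F\mu_s).\label{eq:V2}
\end{align}
\end{proposition}

Proposition~\ref{prop:special} follows on substituting $\iota=0$, $M=\Sigma_s=I_p$, $F=G=\Gamma$ and $a=b=m$.

\section{Proof of Proposition~\ref{prop:general}}\label{app:proof}

For any dates $t,u$, set $h_{tu}:=s_t^\top W^{-1}s_u$. The definition of $W$ gives
\begin{equation}\label{eq:hat}
\sum_{j\in\Tc_1}h_{tj}s_j=s_t,\qquad \sum_{j\in\Tc_1}h_{tj}h_{uj}=h_{tu},\qquad \sum_{j\in\Tc_1}h_{jj}=p .
\end{equation}
In particular $0\le h_{00}\le1$, and $\E[h_{00}]=p/T$ by symmetry between the training dates.

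\subsection{Conditioning on the signals}

Let $\Sc$ be the $\sigma$-field generated by the signals of both periods.

\begin{lemma}\label{lem:cond}
Let $t,u$ belong to the same period, and set $\lambda=1$ for $\Tc_1$ and $\lambda=0$ for $\Tc_2$. With $\delta_{tu}$ the Kronecker delta,
\begin{align*}
\E[P_t\mid\Sc]&=s_t^\top Gs_t+\lambda ah_{tt},\\
\Cov[P_t,P_u\mid\Sc]&=\big(\delta_{tu}+(1+2\lambda)h_{tu}\big)\,s_t^\top Fs_u+b\,\big(\delta_{tu}h_{tt}+\lambda h_{tu}^2\big).
\end{align*}
\end{lemma}

\begin{proof}
All moments in this proof are conditional on $\Sc$. The forecast errors $\xi_t:=(\widehat\beta-\beta)s_t=\sum_{j\in\Tc_1}h_{tj}\epsilon_{j+1}$ and the residuals are centred and jointly Gaussian. By~\eqref{eq:hat},
\[
\E[\xi_t\xi_u^\top]=h_{tu}\Sigma_\epsilon,\qquad
\E[\xi_t\epsilon_{u+1}^\top]=\lambda h_{tu}\Sigma_\epsilon,\qquad
\E[\epsilon_{t+1}\epsilon_{u+1}^\top]=\delta_{tu}\Sigma_\epsilon .
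\]
Now split the P\&L into its constant, linear and quadratic parts:
\[
P_t=s_t^\top Gs_t+(Z\beta s_t)^\top(\xi_t+\epsilon_{t+1})+\xi_t^\top Z\epsilon_{t+1}.
\]
The linear part is centred and the quadratic part has mean $\lambda ah_{tt}$. The linear parts at dates $t$ and $u$ have covariance $(h_{tu}+2\lambda h_{tu}+\delta_{tu})\,s_t^\top Fs_u$. By (G1), linear and quadratic parts are uncorrelated, and the quadratic parts have covariance
\[
\big(h_{tu}\delta_{tu}+\lambda^2h_{tu}^2\big)\tr(Z\Sigma_\epsilon Z\Sigma_\epsilon)=b\,\big(\delta_{tu}h_{tt}+\lambda h_{tu}^2\big).\qedhere
\]
\end{proof}

\subsection{Averaging over the signals}

\begin{lemma}\label{lem:lev}
We have $\E[W^{-1}]=D$, $\Var[h_{00}]=q\nu$ and, entrywise, $\Cov[h_{00},s_0s_0^\top]=n\nu\,\Sigma_s$.
\end{lemma}

\begin{proof}
If $q=0$, then $W=T$ and the claims are immediate, so let $q\ge1$. An invertible linear change of the $q$ random signals preserves $h_{00}$ and all three claims. We may therefore take these signals to be standard normal vectors $x_0,\dots,x_{T-1}$, the columns of a matrix $X$.

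Without an intercept, put $y_0:=0$ and $y_i:=x_{i-1}$ for $1\le i\le n$. With an intercept, choose an orthonormal basis $o_0,\dots,o_n$ of $\R^T$ with $o_0=(1,\dots,1)^\top/\sqrt T$ and $(1,0,\dots,0)^\top=(o_0+\sqrt n\,o_1)/\sqrt T$, and put $y_i:=Xo_i$. In both cases $y_1,\dots,y_n$ are iid $\No(0,I_q)$, the vector $y_0\sim\No(0,\iota I_q)$ is independent of them, and
\begin{equation}\label{eq:x0}
x_0=(y_0+\sqrt n\,y_1)/\sqrt T .
\end{equation}
Let $V:=\sum_{i=1}^ny_iy_i^\top$. Without an intercept, $W=V$. With one, block inversion gives, for $z=(c,x)\in\R\times\R^q$,
\begin{equation}\label{eq:block}
W=\begin{pmatrix}T&\sqrt T\,y_0^\top\\ \sqrt T\,y_0&y_0y_0^\top+V\end{pmatrix},\qquad
z^\top W^{-1}z=\frac{c^2}T+\Big(x-\frac{cy_0}{\sqrt T}\Big)^{\!\top}V^{-1}\Big(x-\frac{cy_0}{\sqrt T}\Big).
\end{equation}
By (G2), $\E[V^{-1}]=I_q/(T-p-1)$. The quadratic form in~\eqref{eq:block} therefore has mean
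\[
\frac{c^2}{T}+\frac{|x|^2+c^2q/T}{T-p-1}=z^\top Dz .
\]
This proves the first claim in both cases.

Next, \eqref{eq:x0} and \eqref{eq:block} give $h_{00}=(\iota+nB)/T$ with $B:=y_1^\top V^{-1}y_1$. By the Sherman--Morrison formula,
\[
B=\frac{|y_1|^2}{|y_1|^2+Y},\qquad\text{where}\quad Y:=\frac{|y_1|^2}{y_1^\top(V-y_1y_1^\top)^{-1}y_1}.
\]
Applying (G2) conditionally on $y_1$ shows that $Y\sim\chi^2_{n-q}$ is independent of $y_1$. Hence (G3) yields $\Var[h_{00}]=(n/T)^2\,\Var[B]=q\nu$.

Also by (G3), $|y_1|^2$ is $B$ times an independent variable of mean $n$. Since $y_0$ is centred and independent of $(B,y_1)$, it follows from~\eqref{eq:x0} that
\[
\Cov[h_{00},|x_0|^2]=(n/T)^2\,\Cov[B,|y_1|^2]=(n/T)^2\,n\Var[B]=nq\nu .
\]
Multiplying $X$ on the left by an orthogonal matrix changes neither its law nor $h_{00}$. Thus $\Cov[h_{00},x_0]=0$, and $\Cov[h_{00},x_0x_0^\top]$ is a multiple of $I_q$. Its trace is $nq\nu$, so the multiple is $n\nu$.
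\end{proof}

\subsection{Expected averages and variances}

The two lemmas show that each $P_t$ is square integrable. Taking expectations in the first formula of Lemma~\ref{lem:cond} gives $\E[\Es_1]=g+pa/T$ and $\E[\Es_2]=g$.

Within a period the P\&Ls are exchangeable, and $\Vs_i$ is the average of $\frac12(P_t-P_u)^2$ over distinct pairs of dates. Hence
\begin{equation}\label{eq:exch}
\E[\Vs_i]=\Var[P_t]-\Cov[P_t,P_u]\qquad\text{for any distinct }t,u\in\Tc_i .
\end{equation}
We evaluate the right-hand side by the law of total covariance, using Lemmas~\ref{lem:cond} and~\ref{lem:lev}.

\paragraph{In-sample expected variance.} With $\lambda=1$,
\begin{equation}\label{eq:varP}
\begin{aligned}
\Var[P_0]&=\Var[s_0^\top Gs_0+ah_{00}]+\E\big[(1+3h_{00})\,s_0^\top Fs_0+b\,(h_{00}+h_{00}^2)\big]\\
&=v+f+\frac{3p}{T}f+\frac{p(T+p)}{T^2}\,b+J .
\end{aligned}
\end{equation}
Here $J$ collects the terms $\Cov[h_{00},s_0^\top Ks_0]+(a^2+b)\Var[h_{00}]$. By~\eqref{eq:hat}, sums over $\Tc_1$ collapse:
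\[
\sum_{t}\E[P_t\mid\Sc]=\sum_t s_t^\top Gs_t+pa,\qquad
\sum_{u}\Cov[P_t,P_u\mid\Sc]=4s_t^\top Fs_t+2bh_{tt}.
\]
The total P\&L therefore has variance $Tv+4Tf+2pb$. Writing $\rho:=\Cov[P_0,P_1]$ and dividing by $T$, we obtain
\begin{equation}\label{eq:rho}
\Var[P_0]+(T-1)\rho=v+4f+2pb/T .
\end{equation}
By~\eqref{eq:exch}, $(T-1)\E[\Vs_1]=T\Var[P_0]-v-4f-2pb/T$. Inserting \eqref{eq:varP} gives~\eqref{eq:V1}.

\paragraph{Out-of-sample expected variance.} For distinct $t,u\in\Tc_2$, the variables $s_t$, $s_u$ and $W$ are independent, so $W^{-1}$ can be replaced by its mean $D$. With $\lambda=0$,
\begin{align*}
\Var[P_t]&=v+f+b\tr(DM)+\E\big[(s_t^\top Ds_t)(s_t^\top Fs_t)\big],\\
\Cov[P_t,P_u]&=\E\big[(s_t^\top Ds_u)(s_u^\top Fs_t)\big]=\tr(DMFM).
\end{align*}
By~\eqref{eq:quad}, the expectation in the first line equals $f\tr(DM)+2\tr(DMFM)-2(\mu_s^\top D\mu_s)(\mu_s^\top F\mu_s)$. Subtracting the second line from the first gives~\eqref{eq:V2} and completes the proof. \qed

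\section{Recovering the Original Form of the Result}\label{app:match}

This appendix is not needed for the proof. It compares Proposition~\ref{prop:general} with \cite[Proposition~B.1]{JMM25}. The two means are identical.

\paragraph{Out-of-sample variance.} Substituting $M=\Sigma_s+\mu_s\mu_s^\top$ into~\eqref{eq:V2} gives
\begin{align*}
\E[\Vs_2]={}&v+f+b\tr(DM)+\tr(D\Sigma_sF\Sigma_s)+\tr(D\Sigma_s)\tr(F\Sigma_s)\\
&+\mu_s^\top\big(2D\Sigma_sF+\tr(F\Sigma_s)D+\tr(D\Sigma_s)F\big)\mu_s .
\end{align*}
This is the expression in~\cite{JMM25}, where $D$ is defined as $M^{-1}/(T-p-1)$. The two definitions agree without an intercept, and otherwise differ only in the top-left entry.

\paragraph{In-sample variance.} The formula in~\cite{JMM25} has the form $Q+\varepsilon_1+\varepsilon_2+\varepsilon_3$, with $Q$ explicit. For both values of $\iota$, its coefficients of $a^2$ and $b$ simplify to $q\nu$ and $p(T+p)/T^2+q\nu$. Using also $\tr(M^{-1}(\Sigma_s-\mu_s\mu_s^\top))=p-2\iota$, the explicit part reads
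\[
Q=v+f+\frac{p(T+p)}{T^2}\,b+q\nu(a^2+b)-\frac{2p}{T}\,ag+\frac{p\tr(KM)+2\tr(K\Sigma_s)}{T-p-1}.
\]
Since $\tr(KM)=3f+2ag$, equations \eqref{eq:exch} and \eqref{eq:varP} give $\E[\Vs_1]=Q+\varepsilon$ with
\begin{equation}\label{eq:epsgen}
\varepsilon=-\frac{p(p+1)}{T(T-p-1)}\tr(KM)+\Big(n\nu-\frac{2}{T-p-1}\Big)\tr(K\Sigma_s)-\rho .
\end{equation}
By~\eqref{eq:rho}, $\rho=(v+4f+2pb/T-\E[\Vs_1])/T$, which is explicit by~\eqref{eq:V1}. Thus every explicit term of the original formula is retained, and \eqref{eq:epsgen} replaces $\varepsilon_1+\varepsilon_2+\varepsilon_3$. In the setting of Proposition~\ref{prop:special} we have $K=(2m+3)\Gamma$, and \eqref{eq:epsgen} reduces to~\eqref{eq:eps}.

Besides the term $-\rho$, the correction also affects the weights of the remainders. Without an intercept, the first two remainders of~\cite{JMM25} are
\[
\varepsilon_1=\E[h_{00}\,s_0^\top Fs_0]-\frac{(p+2)f}{T-p-1},\qquad
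\varepsilon_2=\E[h_{00}\,s_0^\top Gs_0]-\frac{(p+2)g}{T-p-1},
\]
and by Lemma~\ref{lem:lev}, equation \eqref{eq:epsgen} becomes $\varepsilon=3\varepsilon_1+2a\varepsilon_2-\rho$.

\end{document}
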